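# A Nonmonotone Parallel Variable Distribution Algorithm with Optimal Work per Processor on Grids and Other Doubling Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel variable distribution (PVD) algorithm is given for minimizing a sum of $p$ locally coupled terms under nonconvex block-separable constraints. It keeps the quadratic subproblems of Han, Feng, He, and Guo (2013), uses local nonmonotone tests, and lets a processor rest while its direction is shorter than a threshold. We assume bounded iterates, locally Lipschitz gradients, an extended Mangasarian–Fromovitz condition, and bounded, uniformly positive definite matrices. With vanishing thresholds, every cluster point is a KKT point. With a fixed threshold, the algorithm finds a point at which *every* block has KKT residual at most $\varepsilon$. On a $D$-dimensional cubic grid with fixed per-block constants, each processor then needs $O(\varepsilon^{-2}\min\{p,\varepsilon^{-D}\})$ evaluations and subproblems, a number that stays bounded as $p\to\infty$. For blocks of large dimension we prove a matching lower bound for randomized first-order algorithms. The upper and lower bounds also match on all bounded-degree graphs with volume doubling.

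## 1. Introduction

We study the problem

$$\min\ f(x)=\sum_{j=1}^p f_j(x)\qquad\text{s.t.}\quad c_i(x_l)\le 0,\quad i\in I_l,\ l=1,\dots,p, \tag{1}$$

where $x=(x_1,\dots,x_p)$, $x_l\in R^{n_l}$, the sets $I_l$ are finite, and no function is assumed convex. Processor $l$ holds $x_l$, $f_l$, and the constraints in $I_l$. The blocks are the vertices of a graph, with

$$B(l,R)=\{j:\operatorname{dist}(l,j)\le R\},\qquad N_l=B(l,1),\qquad |N_l|\le\nu .$$

The term $f_j$ depends only on the blocks in $N_j$. Any objective has this form on the complete graph, while discretized control and field problems lead to paths and grids.

Write $g_l=\nabla_{x_l}f$ and $\Phi_l(x_l)=\max\{0,\max_{i\in I_l}c_i(x_l)\}$. The KKT residual of block $l$ is

$$r_l(x)=\min_{\rho\ge0}\Big\{\Big\|g_l(x)+\sum_{i\in I_l}\rho_i\nabla c_i(x_l)\Big\|+\Phi_l(x_l)+\sum_{i\in I_l}\rho_i|c_i(x_l)|\Big\}. \tag{2}$$

We call $x$ an *$\varepsilon$-KKT point* if $r_l(x)\le\varepsilon$ for all $l$.

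PVD was introduced by Ferris and Mangasarian [2] in 1994, and Solodov [3] studied it under general convex constraints in 1998. In 2002, Sagastizábal and Solodov [4] treated nonconvex separable constraints by quadratic subproblems and an exact penalty function. In 2013, Han, Feng, He, and Guo [1] combined subproblems that are always consistent with the nonmonotone search of Grippo, Lampariello, and Lucidi [5] and a restoration phase. Their main theorem states that every cluster point is a KKT point. It concerns a fixed $p$, and they left rates for later work.

Worst-case bounds have since been obtained for SQP-type and Jacobi-type methods; see, for example, [6–8]. Such bounds count iterations of the whole method and involve global quantities. The benchmark is $(f(x_0)-\inf f)\varepsilon^{-2}$, which Carmon et al. [9] proved optimal for smooth unconstrained problems. In (1) the gap $f(x_0)-\inf f$ can be of order $p$, so this benchmark allows $p\varepsilon^{-2}$ evaluations on each processor. Averaging the squared residuals over the blocks removes the factor $p$, but loses control of any given block. Size-independent sensitivity estimates are known near solutions satisfying strong second-order conditions [10].

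We prove global bounds for each single block. Under Assumptions (A1)–(A4) below, with the per-block constants fixed, the results are as follows.

1. With vanishing thresholds every cluster point is a KKT point, without restoration or the assumption on it made in [1]. If balls grow at most like $R^D$, suitable thresholds make the mean square residual of each block over $K$ iterations $O(K^{-2/(D+2)})$, uniformly in $p$ (Theorem 8).
2. To reach an $\varepsilon$-KKT point, processor $l$ needs $O\big(\varepsilon^{-2}\sum_j e^{-c\varepsilon\operatorname{dist}(l,j)}\big)$ evaluations and subproblems (Theorem 9).
3. If the block dimensions are unrestricted, every randomized first-order algorithm needs $\Omega(\varepsilon^{-2}|B(l,c/\varepsilon)|)$ evaluations of $f_l$ in the worst case (Theorem 13).

Thus on large $D$-dimensional grids the optimal work per processor is $\Theta(\varepsilon^{-2-D})$. We know of no earlier bounds of this kind, even without constraints. These bounds concern work rather than elapsed time, since the worst-case number of parallel rounds must grow with $p$ (Remark 15).

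Several ideas are borrowed. Exponentially weighted energies bound the number of changes at one vertex in majority dynamics [11, 12], and this is the closest precedent for Lemma 7. Related locality questions arise for gradient flows on unbounded domains [13] and for discrete potential problems [14]. Termwise acceptance tests occur in structured trust regions [15], and residual thresholds in local PageRank algorithms [16]. The subproblem goes back to the method of centers [17]. Our lower bound combines the zero-chains of [9] with decreasing weights along wires, as in hardness proofs for local search [18].

Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 concludes.

## 2. An SQP-Type PVD Method with Local Nonmonotone Technique

Given $x_k=(x_1^k,\dots,x_p^k)$, $g_l^k=g_l(x_k)$, and a symmetric positive definite matrix $H_l^k$, we use the subproblem of [1]:

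$$\begin{aligned}\min_{d,z}\quad& z+\tfrac12 d^TH_l^kd\\ \text{s.t.}\quad&(g_l^k)^Td\le z,\qquad c_i(x_l^k)+\nabla c_i(x_l^k)^Td\le z,\quad i\in I_l.\end{aligned} \tag{3}$$

Eliminating $z$ leaves a strongly convex function of $d$, so (3) has a unique solution $(d_l^k,z_l^k)$. We abbreviate $\|d_l^k\|_H^2=(d_l^k)^TH_l^kd_l^k$.

*Algorithm A.*

*Step 0.* Choose $x_0$, parameters $\mu,\gamma\in(0,1)$, an integer $M\ge0$, and thresholds $1\ge\tau_0\ge\tau_1\ge\dots\ge0$. Set $F_j^0=0$ for all $j$, and $k=0$.

*Step 1. Parallelization.* If $k=0$, or if a block of $B(l,2)$ moved in iteration $k-1$, processor $l$ chooses $H_l^k$ and solves (3). Otherwise it keeps its matrix and its solution, since the data of (3) have not changed.

*Step 2. Selection.* Let $P_k=\{l:\|d_l^k\|>\tau_k\}$. Set $\lambda_l=1$ for $l\in P_k$ and $\lambda_l=0$ otherwise.

*Step 3. Local line search.* Let $s=(\lambda_1d_1^k,\dots,\lambda_pd_p^k)$. For $l\in P_k$, test

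$$c_i(x_l^k+s_l)\le(1-\lambda_l)\Phi_l(x_l^k)+\lambda_lz_l^k+(1-\mu)\lambda_l\|d_l^k\|_H^2,\qquad i\in I_l. \tag{4}$$

For each $j$ put

$$F_j^+=F_j^k+f_j(x_k+s)-f_j(x_k)-\nabla f_j(x_k)^Ts-\frac{1-\mu}{\nu}\sum_{l\in N_j}\lambda_l\|d_l^k\|_H^2 \tag{5}$$

and test

$$F_j^+\le\max_{0\le t\le\min\{k,M\}}F_j^{k-t}. \tag{6}$$

A failure of (4) marks block $l$. A failure of (6) marks a block of $N_j$ whose step length is largest in $N_j$. Multiply the step length of each marked block by $\gamma$, clear the marks, and repeat until all tests hold. A function is evaluated again only when its own arguments change.

*Step 4.* Set $\lambda_l^k=\lambda_l$, $x_{k+1}=x_k+s$, and $F_j^{k+1}=F_j^+$. Increase $k$ and go to Step 1.

*Remark 1.* If $p=\nu=1$ and there are no constraints, then $F^k=f(x_k)-f(x_0)+\mu\sum_{t<k}\lambda^t\|d^t\|_H^2$. So (6) applies the maximum rule of [5] to the objective plus the decreases required so far. For $M=0$ it is the Armijo rule.

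*Remark 2.* Two examples, both with $H_l^k=1$, explain why we depart from the algorithm of [1].

First, its restoration phase can undo a step. Take $f(x)=-x$, $c(x)=18x^2/(1+5x^2)-2$, and $x_0=0$. The step $d=1$ is accepted. Since $c(1)=c'(1)=1$, restoration with initial radius 1 returns to $0$. This repeats forever, although the assumptions of [1] hold along the run and $0$ is not a KKT point. The main theorem of [1] therefore needs some restriction on restoration, and we do not use it.

Second, a global line search gives no bound uniform in $p$, even without coupling. Take $f=x_1^2-\delta\sum_{l\ge2}x_l$ with $\delta=2/\sqrt{p-1}$, constraints $x_l^2-100\le0$, and $x_0=(1,0,\dots,0)$. A unit step lowers $f$ by 4, while $\|d\|^2=8$, so the test of [1], in which $\mu<1/2$, accepts it. For $\lfloor5\sqrt{p-1}\rfloor$ iterations the first block alternates between $1$ and $-1$, with residual 2.

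## 3. The Convergence Properties

The following assumptions are in force throughout this section.

*Assumptions*

(A1) The sequence $\{x_k\}$ is bounded.

(A2) The functions $f_j$ and $c_i$ have locally Lipschitz gradients.

(A3) For every $l$ and $x_l$, no nontrivial nonnegative combination of the gradients $\nabla c_i(x_l)$ with $i\in I_l$ and $c_i(x_l)=\Phi_l(x_l)$ is zero.

(A4) There are $0<a\le b$ with $aI\preceq H_l^k\preceq bI$ for all $l,k$.

*Remark 3.* Assumptions (A2) and (A3) weaken the $C^2$ and linear independence conditions of [1]. By (A1), (A4), and (9) below, the directions are bounded. Hence there are compact convex sets $S_l$ containing all $x_l^k$ and $x_l^k+d_l^k$. Fix positive constants $\Delta,G,L,\sigma$ such that, on $S=\prod_lS_l$, all $\nabla f_j$ and $\nabla c_i$ are $L$-Lipschitz and

$$\sup_Sf_j-\inf_Sf_j\le\Delta,\quad\Phi_l\le\Delta,\quad\sum_{j\in N_l}\|\nabla_{x_l}f_j\|\le G,\quad\|\nabla c_i\|\le G, \tag{7}$$

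$$\Big\|\sum_{i\in I_l}u_i\nabla c_i\Big\|+\sum_{i\in I_l}u_i(\Phi_l-c_i)\ge\sigma\sum_{i\in I_l}u_i\qquad\text{for all }u\ge0. \tag{8}$$

Such a $\sigma$ exists because, by (A3), the left side of (8) is positive and continuous on the product of $S_l$ and the unit simplex.

A *local constant* is a positive number depending only on $\nu,\Delta,G,L,\sigma,a,b,\mu,\gamma$. It has no further dependence on $p$, $M$, or the block dimensions.

Dropping the indices $l,k$, the multipliers $v,u_i\ge0$ of (3) satisfy

$$Hd+vg+\sum_iu_i\nabla c_i=0,\qquad v+\sum_iu_i=1. \tag{9}$$

Put $\delta_0=\sigma/(2b+2G)$ and $v_0=\sigma/(2\sigma+2G)$.

**Lemma 4.** *The solution of (3) has the following properties.*

(i) $g^Td\le z\le(1-v)\Phi-\|d\|_H^2$.

(ii) *If $\|d\|\le\delta_0$, then $v\ge v_0$.*

(iii) *$r_l(x_k)\le\kappa\|d_l^k\|$ for a local constant $\kappa\ge1$.*

*Proof.* Multiplying the first equation of (9) by $d$ and using complementarity gives $z=\sum_iu_ic_i-\|d\|_H^2$. This proves (i).

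Moreover $z\ge\Phi-G\|d\|$. This follows from the objective row of (3) if $\Phi=0$, and from the row of a most violated constraint otherwise. Hence

$$v\Phi+\sum_iu_i(\Phi-c_i)+\|d\|_H^2=\Phi-z\le G\|d\|. \tag{10}$$

By (8)–(10), $\sigma(1-v)\le(b+G)\|d\|+vG$, which gives (ii).

If $\|d\|\le\delta_0$, take $\rho=u/v$ in (2). The first term is at most $b\|d\|/v_0$. Since $|c_i|\le\Phi+(\Phi-c_i)$, (10) yields

$$\Phi+\sum_i\rho_i|c_i|\le\frac1v\Big(\Phi+\sum_iu_i(\Phi-c_i)\Big)\le\frac{G\|d\|}{v_0^2}.$$

If $\|d\|>\delta_0$, then $\rho=0$ gives $r_l\le(G+\Delta)\|d\|/\delta_0$. This proves (iii). □

**Lemma 5.** *Step 3 terminates, and for $l\in P_k$,*

$$\lambda_l^k\ge\underline\lambda:=\min\{1,\ 2\gamma(1-\mu)a/(\nu L)\}.$$

*Moreover, $F_j^k\le0$ for all $j,k$.*

*Proof.* Let $\lambda^*=2(1-\mu)a/(\nu L)$. For $\lambda\in[0,1]$, the constraints of (3) give

$$c_i(x_l+\lambda d)\le(1-\lambda)\Phi+\lambda z+\tfrac L2\lambda^2\|d\|^2.$$

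So (4) holds when $\lambda_l\le\lambda^*$. The Taylor remainder in (5) is at most $\frac L2\sum_{l\in N_j}\lambda_l^2\|d_l^k\|^2$. So $F_j^+\le F_j^k$ when all step lengths in $N_j$ are at most $\lambda^*$.

A block can therefore be marked only while $\lambda_l>\lambda^*$. This proves termination and the lower bound. The last assertion follows from (6) by induction. □

**Lemma 6.** *With $\beta=\min\{v_0,\mu a\delta_0^2/\Delta\}$, we have*

$$\Phi_l(x_l^{k+1})\le(1-\beta\lambda_l^k)\Phi_l(x_l^k),\qquad\sum_k\lambda_l^k\Phi_l(x_l^k)\le\Delta/\beta.$$

*Proof.* The first inequality is trivial if $l\notin P_k$. Otherwise, (4) and Lemma 4(i) give

$$c_i(x_l^{k+1})\le\Phi-\lambda(v\Phi+\mu\|d\|_H^2).$$

By Lemma 4(ii) and $\Phi\le\Delta$, the bracket is at least $\beta\Phi$. Since $(1-\beta\lambda)\Phi\ge0$, the first inequality follows. Summing it gives the second. □

The next lemma is the main estimate. Define

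$$V_l(\theta)=\sum_{j:\ \operatorname{dist}(l,j)<\infty}e^{-\theta\operatorname{dist}(l,j)}\le p,$$

and the local constants

$$c_0=\min\Big\{1,\frac{\mu a}{4G}\Big\},\qquad C_0=\frac{2\Delta(1+1/\beta)}{\mu a\underline\lambda}.$$

**Lemma 7.** *For every block $o$ and every $K\ge1$,*

$$\sum_{k<K,\ o\in P_k}\|d_o^k\|^2\le C_0V_o(c_0\tau_K),\qquad\sum_{k<K}\sum_{l\in P_k}\|d_l^k\|^2\le C_0\,p. \tag{11}$$

*Proof.* Put $\theta=c_0\tau_K$. Let $w_l\ge0$ be any weights with $w_l\le e^\theta w_j$ whenever $l,j$ are adjacent, and let $\hat w_j=\min_{l\in N_j}w_l$. Two blocks of $N_j$ are at distance at most 2, so

$$0\le w_l-\hat w_j\le2\theta w_l,\qquad l\in N_j. \tag{12}$$

Summing (5) over $k<K$ and using $F_j^K\le0$ gives

$$-\Delta\le f_j(x_K)-f_j(x_0)\le\sum_{k<K}\sum_{l\in N_j}\lambda_l^k\Big(\nabla_{x_l}f_j(x_k)^Td_l^k+\frac{1-\mu}\nu\|d_l^k\|_H^2\Big).$$

Multiply by $\hat w_j$, sum over $j$, and collect the terms of each block $l$. By (7), (12), $|N_l|\le\nu$, and then Lemma 4(i),

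$$\begin{aligned}-\Delta\sum_lw_l&\le\sum_{k<K}\sum_{l\in P_k}w_l\lambda_l^k\Big((g_l^k)^Td_l^k+2\theta G\|d_l^k\|+(1-\mu)\|d_l^k\|_H^2\Big)\\&\le\sum_{k<K}\sum_{l\in P_k}w_l\lambda_l^k\Big(\Phi_l(x_l^k)+2\theta G\|d_l^k\|-\mu a\|d_l^k\|^2\Big).\end{aligned}$$

For $l\in P_k$ we have $\|d_l^k\|>\tau_k\ge\tau_K$, and so $2\theta G\|d_l^k\|\le\frac12\mu a\|d_l^k\|^2$. This is where the threshold is used. Lemmas 5 and 6 now give

$$\sum_lw_l\sum_{k<K,\ l\in P_k}\|d_l^k\|^2\le C_0\sum_lw_l.$$

For the first bound in (11), take $w_l=e^{-\theta\operatorname{dist}(o,l)}$ on the component of $o$ and $w_l=0$ elsewhere. For the second, take $w_l\equiv1$. □

For $\theta>0$ we have

$$V_l(\theta)=\int_0^\infty e^{-t}\,|B(l,t/\theta)|\,dt. \tag{13}$$

We say that the graph has *growth $D\ge1$* if $|B(l,R)|\le C_\Gamma(1+R)^D$ for all $l$ and $R\ge0$. In this case (13) gives $V_l(\theta)\le C\theta^{-D}$ for $0<\theta\le1$, where $C$ depends only on $C_\Gamma$ and $D$.

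**Theorem 8.** *Suppose (A1)–(A4) hold.*

(i) *If $\tau_k\to0$, then $d_l^k\to0$ for every $l$, and every cluster point of $\{x_k\}$ is a KKT point of (1).*

(ii) *If the graph has growth $D$ and $\tau_k=(k+1)^{-1/(D+2)}$, then*

$$\max_{1\le l\le p}\ \frac1K\sum_{k<K}r_l(x_k)^2\le CK^{-2/(D+2)},\qquad K\ge1,$$

*where $C$ depends only on local constants, $C_\Gamma$, and $D$.*

*Proof.* Since $\|d_l^k\|\le\tau_k$ for $l\notin P_k$, the second bound in (11) gives $d_l^k\to0$ in case (i). For large $k$, the multipliers $\rho=u/v$ from the proof of Lemma 4 are bounded by $1/v_0$, and they make the expression in (2) tend to zero. Given a cluster point, pass to a subsequence along which both the iterates and these multipliers converge. The limit satisfies the KKT conditions in every block.

For (ii), Lemma 4(iii) and (11) give

$$\sum_{k<K}r_l(x_k)^2\le\kappa^2\Big(\sum_{k<K}\tau_k^2+C_0V_l(c_0\tau_K)\Big).$$

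Both terms are $O(K^{D/(D+2)})$. □

The *work* of processor $l$ is the number of subproblems it solves plus the number of evaluations of $f_l$, of the vector $(c_i)_{i\in I_l}$, and of their first derivatives.

**Theorem 9.** *Suppose (A1)–(A4) hold. Let $0<\varepsilon\le1$ and $\tau_k\equiv\varepsilon/\kappa$, and stop when $P_k=\emptyset$. There are local constants $c,C$ such that:*

(i) *the algorithm stops at an $\varepsilon$-KKT point after at most $Cp\varepsilon^{-2}$ iterations;*

(ii) *for each $l$, at most $C\varepsilon^{-2}V_l(c\varepsilon)$ iterates have $r_l(x_k)>\varepsilon$;*

(iii) *the work of processor $l$ is at most $C\varepsilon^{-2}V_l(c\varepsilon)$.*

*On a graph of growth $D$, the bounds in (ii) and (iii) are $O(\varepsilon^{-2}\min\{p,\varepsilon^{-D}\})$.*

*Proof.* Let $c=c_0/\kappa$, and let $\pi_l$ be the number of $k$ with $l\in P_k$. Every term in (11) exceeds $\varepsilon^2/\kappa^2$, so

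$$\pi_l\le C_0\kappa^2\varepsilon^{-2}V_l(c\varepsilon),\qquad\sum_l\pi_l\le C_0\kappa^2p\varepsilon^{-2}.$$

By Lemma 4(iii), $r_l(x_k)\le\varepsilon$ whenever $l\notin P_k$. This proves (i) and (ii).

Processor $l$ solves at most $1+\sum_{j\in B(l,2)}\pi_j$ subproblems. After the start, it evaluates its functions only when the trial value of a block in $N_l$ changes. By Lemma 5, each move of a block involves at most $1+\log\underline\lambda/\log\gamma$ trial values. Finally, $|B(l,2)|\le\nu^2$, and $V_j(c\varepsilon)\le e^2V_l(c\varepsilon)$ for $j\in B(l,2)$. This proves (iii). □

*Remark 10.* The constant $\kappa$ need not be known. One may instead select $P_k=\{l:r_l(x_k)>\varepsilon\}$. Then $l\in P_k$ still implies $\|d_l^k\|>\varepsilon/\kappa$, and the proof of Theorem 9 is unchanged.

## 4. Worst-Case Results

We now show that the factor $V_l$ reflects a real difficulty. Fix a graph with $|N_l|\le\nu$ and a block $o$. The problem built below has many stages. In each stage some block sends a signal to $o$, a chain of about $\varepsilon^{-2}$ hidden coordinates must be traversed in $o$, and a signal is sent back. The answer triggers a decrease of the objective at the sender, which starts the next stage.

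Fix nondecreasing $C^\infty$ functions $\psi,\varphi,\zeta$ such that:

- $\psi=0$ on $(-\infty,2]$, $\psi=1$ on $[3,\infty)$, and $\psi'\le2$;
- $\varphi=0$ on $(-\infty,-2]$, $\varphi$ equals a constant $A$ on $[4,\infty)$, and $\varphi'\ge5$ on $[-1,3]$;
- $\zeta=0$ on $(-\infty,1]$, $\zeta$ is constant on $[4,\infty)$, and $\zeta'\ge12A+6$ on $[2,3]$.

Let $c_1=1/(32A)$ and $0<\varepsilon\le c_1/3$. Let $\eta$ be the integer power of 2 in $[4\varepsilon,8\varepsilon)$, and put $R=\lfloor1/(2\eta A)\rfloor-2$. Then

$$R\ge c_1/\varepsilon,\qquad(R+2)\eta A\le\tfrac12. \tag{14}$$

A depth-first traversal of a spanning tree of $B(o,R)$ gives a walk $l_1,\dots,l_J$ with $J=2|B(o,R)|-1$. It visits each block at most $\nu$ times.

**Constraints.** Each block consists of three vectors in $R^{n_0}$, called its *wire*, *chain*, and *switch registers*. The large integer $n_0$ is chosen later. Each register $X$ carries the constraint

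$$\|X\|^2-\varrho^2\le0,\qquad\varrho^2=16\nu+57.$$

It also has a stiffness $m$, equal to 1 for chain registers and to $\eta$ for the others. The starting point is $x_0=0$.

**Cells.** Certain distinct coordinates, called *cells*, are arranged in one list. Each cell $y$ has a scale $\omega_y$, the stiffness $m_y$ of its register, and a *signal* $\psi_y=\psi(y/\omega_y)$. The list consists of stages $j=1,\dots,J$. Stage $j$ contains the following cells, in this order, each in the register of its type.

1. *Inward wire cells*, of scale 1, one in each block of a shortest path from $l_j$ to $o$. The cell at distance $i$ from $o$ has weight $h_y=3A+i\eta A$. The signal of the last one is denoted by $q_j$.
2. *Chain cells*, all in block $o$. There are $\eta^{-2}$ of scale $\eta$, followed by one of each scale $2\eta,4\eta,\dots,1$. Their squared scales sum to less than 3.
3. *Outward wire cells*, of scale 1, along the same path from $o$ to $l_j$. The cell at distance $i$ from $o$ has weight $h_y=(R+1-i)\eta A$.
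4. One *switch*, of scale 1, in block $l_j$. Its signal is denoted by $\xi_j$.

Thus $m_y\omega_y\ge\eta$ for every cell. Put $\xi_0=1$ and $\xi_{J+1}=0$, and let $y^-$ be the predecessor of $y$ in the list. The *input* of a cell of stage $j$ is

$$T_y=\begin{cases}\xi_{j-1}(1-\xi_j)&\text{for the first cell of the stage},\\ q_j\psi_{y^-}&\text{for chain cells other than the first},\\ \psi_{y^-}+\xi_{j+1}&\text{for the switch},\\ \psi_{y^-}&\text{otherwise}.\end{cases}$$

**Objective.** Define

$$E_y=-m_y\omega_y^2\,T_y\,\varphi(y/\omega_y)+\begin{cases}h_y(\psi_y+T_y-2\psi_yT_y)&\text{for wire cells},\\0&\text{for chain cells},\\-\zeta(y)&\text{for switches},\end{cases}$$

and

$$f_l(x)=\chi(\|x_{N_l}\|^2)\Big(\sum_{\text{registers }X\text{ of }l}\frac m2\|X\|^2+\sum_{\text{cells }y\text{ of }l}E_y\Big). \tag{15}$$

Here $x_{N_l}$ collects the blocks of $N_l$. The smooth cutoff $\chi$ equals 1 on $[0,3\nu(\varrho^2+1)]$ and vanishes beyond $\varrho_1^2:=3\nu(\varrho^2+2)$. The input of a cell involves only its own and adjacent blocks, so this problem has the form (1).

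**Lemma 11.** *The functions $f_l$, their gradients, and their Hessians are bounded on the whole space by constants depending only on $\nu$. Algorithm A with $H_l^k=I$ satisfies (A1)–(A4) on this problem, with $\Delta,G,L,\sigma$ depending only on $\nu$.*

*Proof.* Consider a point with $\|x_{N_l}\|\le\varrho_1$. Call a cell in $N_l$ large if it has scale 1 and value at least 1. There are at most $\varrho_1^2$ large cells.

Except for the term of the first cell in the list, a wire or switch term vanishes near the point unless it involves a large cell. Each cell occurs in at most four such terms. Each of these terms has bounded derivatives up to order two.

The chain terms of stage $j$ add up to $q_jW_j$, where $W_j$ depends only on the chain cells of that stage. This product vanishes near the point unless the last inward cell is large. We have $|W_j|\le3A$. Consecutive scales differ by a factor of at most 2, so $|\partial W_j/\partial y|\le C\omega_y$ with an absolute constant $C$, and $\nabla^2W_j$ is tridiagonal with bounded entries. Since $\sum\omega_y^2<3$, the gradient and Hessian of $q_jW_j$ are bounded. This proves the first assertion.

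Inequality (8) holds everywhere with $\sigma=2/3$. Indeed, let $u_i$ be the largest of the three multipliers and $X$ its register. If $\|X\|\ge1$, the first term of (8) is at least $2u_i$; otherwise the second is. In particular (A3) holds.

By Lemma 6 the iterates are feasible, and Lemma 4(i) then gives $\|d_l^k\|\le\|g_l^k\|$. (Feasibility also follows directly from (4) and Lemma 4(i), without (A1).) Hence $S_l$ can be taken to be a ball whose radius depends only on $\nu$. □

**Lemma 12.** *At every $\varepsilon$-KKT point of this problem, $\xi_J=1$.*

*Proof.* Since $\Phi_l\le\varepsilon<1$ for all $l$, the cutoffs equal 1 near the point. For a cell $y$ put $t=y/\omega_y$, and let $D_y$ be the partial derivative of $\sum_{y'}E_{y'}$ with respect to the signal $\psi_y$. Then

$$\frac{\partial f}{\partial y}=m_y\omega_y(t-Z_y),\qquad Z_y=T_y\varphi'(t)-\frac{\psi'(t)D_y}{m_y\omega_y^2}+\frac{\zeta'(t)}\eta, \tag{16}$$

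where the last term is present only for switches. We first estimate $D_y$.

For a wire cell, $D_y=h_y(1-2T_y)+D_y'$, where $D_y'$ comes from the cells that it feeds. Here $|D_y'|$ is at most $h_{y'}+\eta A$ if it feeds a wire cell $y'$, at most $3A$ if it feeds a chain, and at most $\eta A$ if it feeds a switch. In each case $|D_y'|\le h_y$. So $D_y\le0$ if $T_y=1$, and $D_y\ge0$ if $T_y=0$.

For a chain cell other than the last, $D_y\le0$, with equality if $q_j=0$. For the last chain cell, $m_y=\omega_y=1$ and $|D_y|\le(R+2)\eta A\le1/2$.

A switch feeds at most two wire cells, and also the preceding switch, whose contribution is nonpositive. Hence $D_y\le6A+1$ by (14).

Call a cell *quiet* if it is a wire cell with $T_y=0$ or a chain cell with $q_j=0$. The estimates above give three facts.

(C1) For every cell, $Z_y=0$ if $t\ge4$, and $Z_y\ge0$ if $t\le-1$.

(C2) If $T_y\ge1$ and $t\in[-1,3]$, then $Z_y\ge4$. For a switch with $t\in[2,3]$, this holds for every input.

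(C3) For a quiet cell, $Z_y\le1$ if $t\in[2,3]$, and $Z_y=0$ otherwise.

By (2), each register $X$ has a multiplier $\rho\ge0$ with

$$\|\nabla_Xf+2\rho X\|\le\varepsilon,\qquad\rho\,\big|\|X\|^2-\varrho^2\big|\le\varepsilon. \tag{17}$$

Since $m_y\omega_y\ge4\varepsilon$, (C1) forces $-1<t<4$ for every cell.

By (C3), a quiet cell has $\partial f/\partial y=m'y$ for some $m'\ge m_y/2$. The same is true of a coordinate that is not a cell. By (17), these coordinates of a register together have norm at most $2\varepsilon/\eta\le1$. A quiet cell also has $|t|\le2\varepsilon/(m_y\omega_y)\le1/2$, so its signal is 0.

Call a register *light* if its cells that are not quiet satisfy $\sum\omega_y^2\le\nu+3$. In a light register,

$$\|X\|^2\le16(\nu+3)+1=\varrho^2-8.$$

Then (17) gives $\rho\le\varepsilon/8$, and $|\partial f/\partial y|\le2\varepsilon<\eta$ for each of its cells. By (16), $Z_y\ge4$ and $t\le3$ cannot both hold. So (C2) shows that, in a light register,

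$$T_y\ge1\quad\Longrightarrow\quad\psi_y=1. \tag{18}$$

Switch registers contain at most $\nu$ cells and are light. By the second part of (C2), every $\xi_j$ is 0 or 1. By (18), $\xi_{j+1}=1$ implies $\xi_j=1$.

Suppose that $\xi_J=0$, and let $j$ be the least index with $\xi_j=0$. The first cell of stage $j$ has input 1, and the first cell of every other stage has input 0. Following the list, we find that all wire and chain cells of the other stages are quiet. Hence every register is light. Applying (18) successively to the cells of stage $j$ gives them all signal 1. In particular $\xi_j=1$, a contradiction. □

In the next theorem an algorithm may be centralized and randomized, and it knows the graph and the constraints. An *evaluation* returns the value and gradient of one term $f_l$ at any chosen point.

**Theorem 13.** *Let a graph with $|N_l|\le\nu$, a block $o$, an accuracy $0<\varepsilon\le c_1/3$, and an integer $Q\ge1$ be given. For all sufficiently large $n_0$ the following holds. If an algorithm makes at most $Q$ evaluations in total, and fewer than*

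$$\frac{|B(o,c_1/\varepsilon)|}{64\,\varepsilon^2}$$

*evaluations of $f_o$, then on some problem (15) it returns an $\varepsilon$-KKT point with probability at most $1/2$.*

*Proof.* In each register, independently, place the cells at distinct uniformly random coordinates. Let $\Lambda$ be the total number of cells; it does not depend on $n_0$.

We disclose the positions in the order of the list. After a query to $f_l$ is submitted, the position of the first undisclosed cell is disclosed if that cell lies in block $l$. Call the query *lucky* if $\|x_{N_l}\|\le\varrho_1$ and some cell in $N_l$, undisclosed at the time of submission, has value at least $\eta$.

Consider a query that is not lucky. If $\|x_{N_l}\|>\varrho_1$, the answer is zero. Otherwise $\psi_y$ and $\zeta(y)$ vanish near the query for all previously undisclosed cells in $N_l$. If such a cell lies in block $l$ and is not the first undisclosed one, its input also vanishes nearby, and hence so does $E_y$. The answer is therefore given by a formula that uses only the positions disclosed so far, including the new one.

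Run the algorithm against the simulated oracle that always answers by this formula. In that run each query is determined by the random seed and the disclosed positions. Given these, each undisclosed cell is uniformly distributed over at least $n_0-\Lambda$ coordinates. A vector of norm at most $\varrho_1$ has at most $\varrho_1^2/\eta^2$ entries that are at least $\eta$. So each query is lucky with probability at most

$$\frac{\Lambda\varrho_1^2}{\eta^2(n_0-\Lambda)}.$$

Treat the output as one more query, to $f_{l_J}$. For large $n_0$, the probability that any of these at most $Q+1$ queries is lucky is at most $1/2$. If none is lucky, the true and simulated runs coincide.

Block $o$ contains at least $J\eta^{-2}\ge|B(o,c_1/\varepsilon)|/(64\varepsilon^2)$ chain cells, and each needs its own evaluation of $f_o$ to be disclosed. The last switch is thus undisclosed when the output is submitted. By Lemma 12, a correct output must be lucky. The success probability, averaged over placements, is at most $1/2$, so the same holds for some fixed placement. □

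A graph has *volume doubling* with constant $C_\Gamma$ if $|B(l,2R)|\le C_\Gamma|B(l,R)|$ for all $l$ and $R\ge1$.

**Corollary 14.** *Consider problems (1) with the per-block constants of Lemma 11 on a graph with volume doubling, and let $0<\varepsilon\le c_1/3$. Among first-order algorithms whose evaluation bounds do not depend on the block dimensions, the optimal worst-case work of processor $l$ for finding an $\varepsilon$-KKT point is*

$$\Theta\big(\varepsilon^{-2}\,|B(l,1/\varepsilon)|\big),$$

*with constants depending only on $\nu$ and $C_\Gamma$. Algorithm A with $H_l^k=I$ and $\mu=\gamma=1/2$ attains this order for all $l$ at once. On the grid $\{1,\dots,s\}^D$, where $p=s^D$, the order is $\varepsilon^{-2}\min\{p,\varepsilon^{-D}\}$.*

*Proof.* Doubling gives $|B(l,tR)|\le C_\Gamma(1+t)^{\log_2C_\Gamma}|B(l,R)|$ for $R\ge1$ and $t>0$. By (13), the quantities $V_l(c\varepsilon)$, $|B(l,1/\varepsilon)|$, and $|B(l,c_1/\varepsilon)|$ agree up to constant factors. Now apply Theorem 9, Lemma 11, and Theorem 13. On the grid, $|B(l,R)|$ is of order $\min\{p,R^D\}$ for $R\ge1$. □

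*Remark 15.* On a connected graph the number of parallel rounds cannot be bounded independently of $p$. To see this, spread a chain as in [9] over the blocks. Traverse a spanning tree of the whole graph and place $\eta^{-2}$ chain cells of scale $\eta$ at each visit. Use the inputs $T_y=\psi_{y^-}$, with input 1 for the first cell, and no other cells. The bounds of Lemma 11 still hold. All registers are light, so by (18) the last signal is 1 at every $\varepsilon$-KKT point. A round of simultaneous queries, none of them lucky, can be answered by disclosing one position. Hence, for large $n_0$, at least $p\eta^{-2}$ rounds are needed, which is the order of the iteration bound in Theorem 9(i).

## 5. Conclusion

With local nonmonotone tests and a resting rule, the subproblems of [1] give global convergence without a penalty function or a restoration phase. On graphs of polynomial growth they also give bounds for each block that are uniform in the number of processors. On bounded-degree graphs with volume doubling, the work of each processor is optimal among dimension-free first-order bounds, and it is determined by the number of blocks within distance $1/\varepsilon$.

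For other graphs a gap remains between Theorems 9 and 13. We have not shown that the mean square rate in Theorem 8(ii) is optimal. Inseparable constraints and numerical performance are also left for further study.
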